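# Continuously additive models under unmeasured confounding by exponential tilting

Claude

*Autonomous unpublished manuscript*

## Summary

The surface of a continuously additive model is often read as describing how a predictor curve affects a scalar response. We ask how much of this reading survives an unmeasured confounder. The confounder may have any dimension and may shift the response arbitrarily. We assume that it acts on the law of the curve by a linear exponential tilt, generated by a process with Hölder exponent $\kappa$ in a suitable mean. This covers sums of a sufficiently smooth confounded curve and an independent Gaussian process. For sufficiently rich curves and smooth surfaces, we prove that the $m$th derivative of the surface in the level of the curve is identified whenever $m\ge2$ and $\kappa>1/m$, without instruments, proxies or sparsity. These thresholds are sharp: for Gaussian components of finite smoothness $\alpha\ge1/2$ and for $\kappa<1/m$, every polynomial surface of degree $m$ can be produced exactly by confounding alone. If in addition the Gaussian covariance is known and curves are fully observed, we obtain, under moment and regularity conditions, the minimax rate for time-weighted averages of the first derivative past the threshold, and uniformly valid asymptotic confidence intervals.

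*Some key words*: Causal inference; Functional regression; Identifiability; Lévy Laplacian; Minimax rate; Unmeasured confounding.

## 1. Introduction

The continuously additive model of Müller et al. (2013), also proposed by McLean et al. (2014), relates a response $Y$ to a curve $X$ through $\int g\{t,X(t)\}\,\mathrm dt$. Much of its appeal lies in the surface $g$, which seems to display the effect of being at level $x$ at time $t$. The theory of Müller et al. (2013) and Wang & Ruppert (2015) concerns prediction; the former leave inference open, and the latter the estimation of the surface. Interpretation faces a further obstacle. Growth curves, activity profiles and expression time courses are usually observational, so a hidden characteristic of the subject may drive both the curve and the response.

We show that this obstacle can be overcome for a large part of the surface, if the confounder tilts the law of the curve linearly and with some regularity. Perturb the curve by a bump of unit height and width $\delta$. Every derivative of a continuously additive functional in this direction is of order $\delta$. The log-likelihood of the confounder changes by order $\delta^\kappa$, where $\kappa\le1$ is its Hölder exponent, so the $m$th derivative of the confounding bias is of order $\delta^{m\kappa}$. The two separate when $m\kappa>1$. This comparison relies on additivity over a continuum of times and has no counterpart for a fixed number of predictors.

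Theorem 1 turns the comparison into an identification result for sufficiently rich curves. For $\kappa>1/2$ the surface is identified up to a functional linear model. For any $\kappa>0$, smooth bounded surfaces are identified completely, given moments of all orders and curves of unbounded range. Theorem 2 is the converse for Gaussian components of finite smoothness: when $\kappa<1/m$, confounding can imitate any polynomial surface of degree $m$ exactly. Theorems 3 and 4 give matching upper and lower bounds for estimating average derivatives when the Gaussian covariance is known.

The hope that many simultaneous treatments help to remove confounding was raised by Wang & Blei (2019), and D'Amour (2019) showed that it fails in general. Positive results use parametric structure (Kong et al., 2022), auxiliary variables or null treatments (Miao et al., 2023), or sparse effects with a low-dimensional confounder (Ćevid et al., 2020; Wang & Shah, 2025). The closest of these to our setting is the work of Scheidegger et al. (2023) on sparse additive models with a linear factor confounder. For functional treatments, Long & Zhang (2026) use proxies. In our setting every time point may have an effect, and the confounder may be infinite-dimensional and enter the response nonlinearly.

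Several ideas that we use come from elsewhere. Separation of scales is familiar from spatial confounding (Guan et al., 2023), where Datta & Stein (2025) give sharp smoothness conditions for estimating a slope. There the response is itself a random field. With a scalar response, the slope is the part that cannot be recovered. Exponential families indexed by a latent confounder appear in Arkhangelsky & Imbens (2024). Isolating the diagonal part of the second variation of a functional goes back to Lévy (1951), and estimating average second derivatives through Stein's identity to Li (1992). To our knowledge, the thresholds, the confounders that show their sharpness and the rates are new.

## 2. Continuously additive modelling with a hidden confounder

The data are independent copies $(X_i,Y_i)$, $i=1,\dots,n$, of $(X,Y)$, where $X\in C[0,1]$. An unobserved variable $W$ takes values in a standard Borel space and has law $\Pi$. We consider the model

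$$
E(Y\mid X,W)=F(X)+\eta(W),\qquad F(x)=\int_0^1 g\{t,x(t)\}\,\mathrm dt, \tag{1}
$$

where $\eta$ is unknown. If $W$ contains all common causes of $X$ and $Y$, differences of $F$ are causal effects. The observable regression is $F(X)+E\{\eta(W)\mid X\}$. For generalized responses we also consider

$$
E(Y\mid X,W)=\Phi\{F(X),W\}, \tag{2}
$$

with $\Phi$ unknown. This includes (1), logistic models and effect modification by $W$. We write $g_k=\partial^kg/\partial x^k$, and $\Phi'$ for the derivative in the first argument.

Some restriction on the confounder is needed, since nothing is identified if $W=X$. Fix a set of directions $\mathcal D\subset C^1[0,1]$, and for $h\in C^1[0,1]$ put $\int h\,\mathrm dA=h(1)A(1)-h(0)A(0)-\int h'A$.

*Property 1.* Given $W=w$, the curve $X$ has a jointly measurable density $f(x\mid w)$ with respect to some probability measure $P_0$. There is a measurable process $A=A_W$ with integrable paths such that

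$$
f(x+ah\mid w)=f(x\mid w)\exp\Big(a\int h\,\mathrm dA_w\Big)\qquad(x\in C[0,1],\ a\in\mathbb R,\ h\in\mathcal D). \tag{3}
$$

*Property 2.* The closure of $\mathcal D$ in $C^1[0,1]$ contains $C_c^\infty(0,1)$. For each nonzero $h\in\mathcal D$, the conditional law of $X$ given the line $X+\mathbb Rh$ almost surely has no atoms.

Property 2 involves only the observable law of $X$. It holds, for instance, when $\mathcal D$ consists of the trigonometric polynomials and each finite block of Fourier coefficients of $X$ has a conditional density given the others.

*Example 1.* Let $X=U+Z$, where $Z$ is a continuous centred Gaussian process independent of $W$, with covariance $R$ and reproducing kernel Hilbert space $\mathbb H\supset\mathcal D$, and $U=U(W)\in\mathbb H$. By the Cameron–Martin formula, Property 1 holds if $\langle U,h\rangle_{\mathbb H}=\int h\,\mathrm dA$ for $h\in\mathcal D$. For Brownian motion and $\mathcal D=C_c^\infty(0,1)$, one has $A=-U'$. For $k$-fold integrated Brownian motion, $A=(-1)^{k+1}U^{(2k+1)}$.

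*Example 2.* Let $P_0$ be any law on $C^1[0,1]$, and let $f(x\mid w)=\exp\{\int x\,\mathrm dA_w-c(w)\}$ there, with $f=0$ elsewhere. Here $c(w)$ is the normalizing constant, assumed finite. The curves need not be Gaussian and may be bounded.

We measure the regularity of the confounding through $A$. Let $\|\cdot\|_p$ be the $L^p$ norm of a random variable. Let $C^\kappa$ be the Hölder space whose members have $\lceil\kappa\rceil-1$ derivatives, the last being Hölder of order $\kappa+1-\lceil\kappa\rceil$. Define

$$
\|A\|_{\kappa,p}=\sup\big[\,\|E\{\zeta A(\cdot)\}\|_{C^\kappa}:\ \|\zeta\|_{p/(p-1)}\le1\big].
$$

For $\kappa\le1$, this is finite exactly when $A$ is bounded in $L^p$ and $\|A(t)-A(s)\|_p\le C|t-s|^\kappa$.

From Theorem 2 onwards we use the following special case, which implies Properties 1 and 2.

*Property 3.* The curve is as in Example 1, with $\mathcal D=C_c^\infty(0,1)$. For some $\alpha\ge1/2$, the Sobolev norm on $(0,1)$ satisfies $\|h\|_{H^{\alpha+1/2}}\le C\|h\|_{\mathbb H}$ for $h\in\mathbb H$, and $\|h\|_{\mathbb H}\le C\|h\|_{H^{\alpha+1/2}}$ for $h\in\mathcal D$.

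These inequalities hold for Matérn processes of smoothness $\alpha$, for fractional Brownian motion of index $\alpha$, and for $k$-fold integrated Brownian motion with $\alpha=k+1/2$.

## 3. Identifiability

A quantity is called identified if it takes the same value for any two models that satisfy the stated assumptions, with the same $\mathcal D$, and give the same law of $(X,Y)$. The two models may have different $P_0$, $\Pi$, $A$, $\eta$ and $\Phi$.

**Theorem 1.** *Let $m\ge2$ and $\kappa>1/m$. Assume Properties 1 and 2, $\|A\|_{\kappa,2m}<\infty$ and $E(Y^2)<\infty$, and let $g,g_1,\dots,g_m$ be jointly continuous.*

(a) *In model (1), $g_m(t,x)$ is identified for all $t\in(0,1)$ and all $x$ in the support of $X(t)$.*

(b) *In model (2), suppose that $\Phi'>0$ and that the derivatives of $\Phi(\cdot,w)$ of orders $1,\dots,m$ are continuous and bounded uniformly in $w$. Suppose also that $\{X(s),X(t)\}$ has support $\mathbb R^2$ for distinct $s,t\in(0,1)$. Then $g_m$ is identified up to one positive constant factor.*

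Thus, for $\kappa>1/2$, confounding of this kind can neither create nor hide a departure from the functional linear model. The regions where the surface is convex or concave in $x$ are identified even when the link is unknown. If the surface levels off, the remaining ambiguity in model (1) disappears.

**Corollary 1.** *Assume model (1), Properties 1 and 2 and $E(Y^2)<\infty$, and let $X(t)$ have support $\mathbb R$ for $t\in(0,1)$. Suppose that, for some $\kappa>0$, $\|A\|_{\kappa,p}<\infty$ for all finite $p$. Then $g$ is identified among bounded surfaces that have jointly continuous $x$-derivatives of all orders and satisfy $E[g\{t,X(t)\}]=0$.*

The next result shows that none of the thresholds can be lowered.

**Theorem 2.** *Let $Z$ be as in Property 3, and let $m\ge1$, $0<\kappa<1/m$ and $2\le p<\infty$. For any bounded measurable functions $\beta_0,\dots,\beta_m$, there exist $W$, $U$ and $\eta$ such that $X=U+Z$ has Property 3, $\|A\|_{\kappa,p}+\|\eta(W)\|_p<\infty$, and almost surely*

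$$
E\{\eta(W)\mid X\}=\int_0^1\sum_{r=0}^m\beta_r(t)X(t)^r\,\mathrm dt. \tag{4}
$$

To see the consequence, let $Y$ be $\eta(W)$ plus independent centred noise, so that $X$ has no effect. Alternatively, keep the law of $(W,X)$ and draw $Y$ from the same conditional law given $X$, now independently of $W$. Model (1) then holds with the polynomial surface in (4) and $\eta=0$. The two laws of $(X,Y)$ coincide.

For $1/(m+1)<\kappa<1/m$, the ambiguity that confounding can create therefore consists exactly of the polynomials in $x$ of degree at most $m$. The design in Theorem 2 depends on the polynomial, so this is a worst-case statement. Linear terms remain vulnerable for every $\kappa$: if $W$ is standard normal and $U=W\int R(\cdot,t)\beta(t)\,\mathrm dt$ with $\beta$ smooth, then $E(W\mid X)$ is a positive multiple of $\int\beta X$.

## 4. Estimation and asymptotic properties

We now assume Property 3 with $R$ known, and fully observed curves. Given $\kappa>0$, let $m$ be the smallest integer with $m\ge2$ and $m\kappa>1$. The target is

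$$
\theta=E\int_0^1 b\{t,X(t)\}\,g_m\{t,X(t)\}\,\mathrm dt.
$$

The weight $b$ is bounded and smooth, has bounded derivatives of every order, and vanishes for $t$ outside a compact subset of $(0,1)$. For $\kappa>1/2$, $\theta$ is a weighted average of the curvature of the surface.

Let $\mathcal P(\kappa,L)$ be the class of models (1) with Property 3, for the given $R$, in which $g,\dots,g_m$ are jointly continuous and of polynomial growth in $x$, and

$$
\|A\|_{\kappa,6m}\le L,\qquad\|Y\|_6\le L,\qquad\sup_t\|g_k\{t,X(t)\}\|_2\le L\quad(k=1,\dots,m).
$$

If $\kappa>1$, we also require $\|G\|_{\kappa-1,2}\le L$, where $G(t)=E[g_1\{t,X(t)\}\mid W]$.

Choose $K\in C_c^\infty(0,1)$ with $\int K^m=1$. If $\kappa>1$, let its moments of orders $0,\dots,\lceil\kappa\rceil$ vanish; a multiple of a high derivative of a bump will do. Put $h_t=K\{(\cdot-t)/\delta\}$. For $h\in\mathbb H$, let $\hat h(x)$ be the measurable linear extension of $\langle h,x\rangle_{\mathbb H}$. Define Hermite polynomials by $\exp(ay-a^2v/2)=\sum_k\mathrm{He}_k(y;v)a^k/k!$, and set

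$$
\Psi_\delta(X)=\frac1\delta\int b\{t,X(t)\}\,\mathrm{He}_m\{\hat h_t(X);\|h_t\|_{\mathbb H}^2\}\,\mathrm dt.
$$

With $q=\lceil m\kappa-1\rceil$, the estimator is

$$
\hat\theta=\frac1n\sum_{i=1}^nY_i\Psi(X_i),\qquad\Psi=\sum_{l=1}^q(-1)^{l-1}\binom ql\Psi_{l\delta}. \tag{5}
$$

Neither the surface nor the confounder is fitted. Let $\hat\sigma$ be the sample standard deviation of the summands $Y_i\Psi(X_i)$, and write

$$
D=2m(\kappa+\alpha)-1,\qquad\rho=\frac{m\kappa-1}{D}.
$$

**Theorem 3.** *If $b$ depends only on $t$, the following hold uniformly over $\mathcal P(\kappa,L)$.*

(a) *For small $\delta$, $|E(\hat\theta)-\theta|\le C\delta^{m\kappa-1}$ and $\mathrm{var}(\hat\theta)\le Cn^{-1}\delta^{-2m\alpha-1}$.*

(b) *If $\delta=n^{-1/D}$, then $E(\hat\theta-\theta)^2\le Cn^{-2\rho}$.*

(c) *If $\delta=(n\log^3n)^{-1/D}$ and $z$ is the standard normal $(1-a/2)$-quantile, then*

$$
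\hat\theta\pm zn^{-1/2}\max\big(\hat\sigma,\ \delta^{-m\alpha-1/2}/\log n\big)
$$

*has asymptotic coverage at least $1-a$.*

*If $b$ also depends on $x$, and $\|X(t)-X(s)\|_2\le L|t-s|^\nu$ for some $\nu\in(0,1]$, then* (a) *holds with an additional bias $C\delta^\nu$. In that case* (b) *and* (c) *hold when $\nu\ge m\kappa-1$.*

For $\kappa>1/2$, part (c) gives a test of the functional linear model that keeps its asymptotic level over this class of confounders. The rate in (b) cannot be improved.

**Theorem 4.** *Let $b\ne0$ depend only on $t$, and let $L>0$. If $\kappa>1$, assume that the map $v\mapsto b\int R(\cdot,t)v(t)\,\mathrm dt$ is bounded on $C^{\kappa-1}$. Then, for some $c>0$ and all large $n$,*

$$
\inf_{\tilde\theta}\ \sup_{\mathcal P(\kappa,L)}E(\tilde\theta-\theta)^2\ge cn^{-2\rho},
$$

*where the infimum is over all estimators.*

The additional condition holds for all the processes listed after Property 3. Their covariances are the sum of a continuous function of $s-t$ that is smooth away from zero and a function that is smooth in $s\in(0,1)$. After splitting $v$ by a cut-off equal to one near the support of $b$, the integral becomes a convolution plus a smoothing operator.

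## 5. Example

Suppose that $\mathrm dX(t)=u(t,W)\,\mathrm dt+\mathrm dZ(t)$ and $X(0)=0$, with $Z$ a standard Brownian motion. Then $\kappa$ is the Hölder exponent of the confounded drift $u$, and $\hat h(X)=-\int h''X$. For $m=2$, estimator (5) weights each response by the excess energy of its curve at scale $\delta$. Table 1 summarizes the results.

Table 1. *Brownian curves with a confounded drift*

| Exponent of the drift | Surfaces that confounding can imitate | $m$ | Minimax exponent $\rho$ |
|---|---|---|---|
| $\kappa>1/2$ | linear in $x$ | 2 | $(2\kappa-1)/(4\kappa+1)$ |
| $1/3<\kappa<1/2$ | quadratic | 3 | $(3\kappa-1)/(6\kappa+2)$ |
| $1/4<\kappa<1/3$ | cubic | 4 | $(4\kappa-1)/(8\kappa+3)$ |

The root mean squared error is of order $n^{-1/5}$ for Lipschitz drifts, and its exponent tends to $1/2$ as $\kappa\to\infty$. If the drift is itself a Brownian motion, the third derivative is still identified.

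We have not decided whether $g_m$ is identified at the boundary $\kappa=1/m$. Nor have we determined the rates for unknown $R$ or discretely observed curves. Property 1 is a substantive assumption: it excludes, for example, confounders that change the covariance of $Z$.

## Appendix

Throughout, $C$ and $c$ are positive constants that do not depend on $n$, $\delta$ or the wavelet levels, and $\langle\cdot,\cdot\rangle$ is the inner product of $L^2[0,1]$.

In the Gaussian case, take an orthonormal basis $(e_k)$ of $\mathbb H$ for which the $\hat e_k$ are continuous on $C[0,1]$. We use the version $\hat U(x)=\sum_k\langle U,e_k\rangle_{\mathbb H}\hat e_k(x)$, whose set of convergence is invariant under shifts from $\mathbb H$. The density $\exp\{\hat U(x)-\|U\|_{\mathbb H}^2/2\}$, set to zero off this set, then satisfies (3) everywhere.

### *Identifiability*

*Proof of Theorem 1.* We work with (2), of which (1) is the case $\Phi'=1$. A version of $E(Y\mid X=x)$ is

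$$
\mu(x)=\frac{\int\Phi\{F(x),w\}f(x\mid w)\,\Pi(\mathrm dw)}{\int f(x\mid w)\,\Pi(\mathrm dw)},
$$

defined where both integrals converge absolutely and the denominator is positive. Take two models with the same law of $(X,Y)$. Let $\mathcal S$ be the set where both versions are defined and equal, so that $\mathrm{pr}(X\in\mathcal S)=1$.

Fix a nonzero $h\in\mathcal D$. Under a nonatomic law on $\mathbb R$, almost every point has positive mass in each of its one-sided neighbourhoods. By Property 2, almost every $x$ therefore lies in $\mathcal S$ and is such that $\{a:x+ah\in\mathcal S\}$ accumulates at zero from both sides. For such $x$, let $E_x$ denote expectation given $X=x$, and put $B=\int h\,\mathrm dA$. By (3), whenever $x+ah\in\mathcal S$,

$$
\mu(x+ah)=E_x[\Phi\{F(x+ah),W\}e^{aB}]\big/E_x(e^{aB}). \tag{A1}
$$

Since $\Phi$ is uniformly Lipschitz, $E_x([1+|\Phi\{F(x),W\}|]e^{aB})$ is finite for some $a$ on each side of zero. By dominated convergence, the right side of (A1) is $m$ times continuously differentiable near zero. The right sides for the two models agree along a sequence tending to zero. By Taylor's theorem they have the same $m$th derivative at zero, namely

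$$
\Lambda_h(x)=\sum_{k=0}^m\binom mkE_x(\Phi_k\pi_{m-k}). \tag{A2}
$$

Here $\Phi_k$ and $\pi_k$ are the $k$th derivatives at $a=0$ of $\Phi\{F(x+ah),W\}$ and $e^{aB}/E_x(e^{aB})$.

Each $\pi_j$ is a linear combination of products $B^{j_0}\prod_iE_x(B^{j_i})$ of total degree $j$. Hence $\pi_0=1$ and $E_x(\pi_j^2)\le C\{E_x(B^{2m})\}^{j/m}$. Because $\|B\|_{2m}\le C\|h\|_{C^1}$, formula (A2) defines $\Lambda_h(X)$ for every $h\in C^1[0,1]$, continuously in probability. By Property 2, the two models share $\Lambda_h(X)$ for every $h\in C_c^\infty(0,1)$.

Now take $h=K\{(\cdot-t)/\delta\}$, with $K$ a smooth bump and $\int K^m=1$. Then $B=-\int K'(u)\{A(t+\delta u)-A(t)\}\,\mathrm du$, so $\|B\|_{2m}=O(\delta^{\min(\kappa,1)})=o(\delta^{1/m})$. By the Cauchy–Schwarz inequality, the term $k=0$ of (A2) is $o_{\mathrm p}(\delta)$. For $k\ge1$ the chain rule gives, uniformly in $w$,

$$
\Phi_k=\Phi'\{F(x),w\}\int g_k\{s,x(s)\}h(s)^k\,\mathrm ds+O(\delta^2)=O(\delta).
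$$

The terms with $1\le k<m$ are thus also $o_{\mathrm p}(\delta)$. Consequently, as $\delta\to0$,

$$
\delta^{-1}\Lambda_h(X)\to E[\Phi'\{F(X),W\}\mid X]\;g_m\{t,X(t)\}
$$

in probability, and this limit is common to the two models. Part (a) follows by continuity.

For (b), let $\tilde g$ be the second surface. The conditional expectation in the limit is positive and free of $t$. The support condition and continuity give $g_m(t,x)\tilde g_m(s,y)=\tilde g_m(t,x)g_m(s,y)$ everywhere. Also, $g_m\{t,X(t)\}$ and $\tilde g_m\{t,X(t)\}$ have the same sign almost surely. Thus $\tilde g_m$ is a positive multiple of $g_m$. $\square$

*Proof of Corollary 1.* Apply Theorem 1(a) with $m$ large enough for both models. For each $t$, the difference of the surfaces is a bounded polynomial in $x$, hence a constant. The centring makes this constant zero. $\square$

### *Construction of confounders*

We use a sufficiently regular orthonormal wavelet basis $(\psi_\lambda)$ of $L^2[0,1]$ (Cohen et al., 1993). Levels are $|\lambda|=j\ge0$, with the coarse scaling functions at level zero. We need the following standard facts.

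At level $j$, $\psi_\lambda$ is supported in an interval $I_\lambda$ of length at most $C2^{-j}$, and any interval of length $2^{-j}$ meets at most $C$ of these intervals. Also $\|\psi_\lambda^{(k)}\|_\infty\le C2^{j(k+1/2)}$ for $k\le\lceil\kappa\rceil$, and $\int\psi_\lambda=0$ for $j\ge1$. With $\Delta_jx=\sum_{|\lambda|=j}\langle x,\psi_\lambda\rangle\psi_\lambda$, the series $\sum_j\Delta_jx$ converges uniformly for continuous $x$. Finally, $\sum_\lambda2^{(2\alpha+1)|\lambda|}\langle h,\psi_\lambda\rangle^2\le C\|h\|^2_{H^{\alpha+1/2}}$.

Writing $Rv=\int R(\cdot,t)v(t)\,\mathrm dt$, Property 3 therefore gives

$$
\mathrm{var}\langle Z,v\rangle=\|Rv\|_{\mathbb H}^2=\sup_{\|h\|_{\mathbb H}\le1}\langle h,v\rangle^2\le C\sum_\lambda2^{-(2\alpha+1)|\lambda|}\langle v,\psi_\lambda\rangle^2. \tag{A3}
$$

Put $a_\lambda=2^{(1/2-\kappa)|\lambda|}\psi_\lambda$ and $x_\lambda=\langle x,a_\lambda\rangle$. By (A3), $Z_\lambda$ has standard deviation at most $C2^{-(\alpha+\kappa)|\lambda|}$.

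A *type* is a tuple $\tau=(j_1,\dots,j_r)$ of levels, with $1\le r\le m$. Write $|\tau|$, $j^*$ and $j_*$ for its sum, maximum and minimum. For a function $\beta$ with $|\beta|\le1$, define

$$
F_\tau(x)=\int\beta(t)\prod_{i=1}^r\Delta_{j_i}x(t)\,\mathrm dt,\qquad M_\tau=2^{\kappa|\tau|-j^*}.
$$

A *block* of type $\tau$ and amplitude $\omega$ is a jointly distributed pair $(V,\eta)$, with $\eta$ real and $V=\sum y_\lambda a_\lambda$. The sum is over the levels occurring in $\tau$, and each $y_\lambda$ has sub-Gaussian norm at most $C\omega$. For a block, $E_x$ denotes expectation after tilting its law by $\exp\langle x,V\rangle$.

**Lemma A1.** *Let $0<\omega\le1$ and $p\ge2$.*

(a) *There is a block with $E_x(\eta)=F_\tau(x)$ for all $x$ and $\|\eta\|_p\le C\omega^{-r}M_\tau(1+j^*)^{r/2}$.*

(b) *If $r\ge2$, there is also a block with $\|\eta\|_p\le C\omega^{-r}M_\tau$ and*

$$
\|E_Z(\eta)-F_\tau(Z)\|_p\le CM_\tau\,2^{2j^*-j_*}\,2^{-(r+1)(\alpha+\kappa)j_*}.
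$$

*Proof.* Order the levels increasingly. A *chain* of length $i\le r$ is a tuple $v=(\lambda_1,\dots,\lambda_i)$ at levels $j_1,\dots,j_i$ whose intervals have a common point. Let $\lambda(v)$ be its last entry and $v^-$ the chain with that entry removed. Each $\lambda$ ends at most $C$ chains. There are at most $C2^{j^*}$ chains in all, and at most $C2^{j^*-j_*}$ with a given first entry. Since $|\int\beta\prod_i\psi_{\lambda_i}|\le C2^{|\tau|/2-j^*}$,

$$
F_\tau(x)=M_\tau\sum_{|v|=r}c_vx^v,\qquad x^v=\prod_ix_{\lambda_i},\quad|c_v|\le C,
$$

where $|v|$ is the length of $v$.

We now build a tree of normal pairs in which each node sets the correlations of its children. Let $S$ have density $\varphi(s)\propto\exp\{-1/(1-4s^2)\}$ on $(-1/2,1/2)$. The variable $\eta^\circ=-\varphi'(S)/\varphi(S)$ has moments of all orders. Fix $\vartheta\in(0,1]$ and a smooth function $\chi$ with $|\chi|\le1/2$, $0\le\chi'\le1$ and $\chi(y)=y$ for $|y|\le1/4$.

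Set $\zeta_\emptyset=S$. For $i=1,\dots,r-1$ in turn, draw pairs $(\xi_v,\zeta_v)$ for the chains of length $i$. Given all earlier variables, these pairs are independent and bivariate normal with standard margins. Their correlation is $S$ if $i=1$ and $\chi(\vartheta\zeta_{v^-})$ otherwise. Put

$$
V^\circ=\omega\sum_{1\le|v|<r}\xi_va_{\lambda(v)}+\omega\sum_{|v|=r}c_v\zeta_{v^-}a_{\lambda(v)},\qquad V=V^\circ+\omega\sum_\lambda\xi'_\lambda a_\lambda.
$$

The $\xi'_\lambda$ are further independent standard normal variables, indexed by the wavelets at the levels in $\tau$. The coefficients of $V$ have sub-Gaussian norms at most $C\omega$.

Fix $x$. Let $T_v$ be the contribution to $\langle x,V^\circ\rangle$ from the proper extensions of $v$, and let $L_v(z)=E(e^{T_v}\mid\zeta_v=z)$. With $u$ ranging over the one-step extensions of $v$,

$$
L_v(z)=\begin{cases}\exp\big(\omega z\sum_uc_ux_{\lambda(u)}\big),&|v|=r-1,\\[2pt] \prod_uE\{e^{\omega\xi_ux_{\lambda(u)}}L_u(\zeta_u)\mid\zeta_v=z\},&|v|<r-1.\end{cases}
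$$

Plackett's (1954) identity states that the derivative of a standard bivariate normal density in its correlation equals its mixed second partial derivative. Since $L_u$ and $L_u'$ grow at most exponentially, we may integrate by parts. The derivative of the factor indexed by $u$, with respect to its correlation, is then

$$
\omega x_{\lambda(u)}E\{e^{\omega\xi_ux_{\lambda(u)}}L_u'(\zeta_u)\mid\zeta_v=z\}.
$$

Let $r'=\max(r-2,0)$. For $|v|=r$, let $\chi_v$ be the product of $\chi'(\vartheta\zeta_u)$ over the initial segments $u$ of $v$ of lengths $1,\dots,r'$. The product rule and induction from the leaves give

$$
L_\emptyset'(s)=\omega^r\vartheta^{r'}\sum_{|v|=r}c_vx^vE\big(\chi_ve^{\langle x,V^\circ\rangle}\mid S=s\big).
$$

Integrating by parts against $\varphi$ and normalizing, we obtain

$$
E_x(\eta^\circ)=\omega^r\vartheta^{r'}\sum_{|v|=r}c_vx^vE_x(\chi_v). \tag{A4}
$$

For (a), let $N_v=\prod_\lambda\mathrm{He}_{n_\lambda}(\xi'_\lambda;1)$, where $n_\lambda$ is the multiplicity of $\lambda$ in $v$. Under $E_x$, the $\xi'_\lambda$ are independent $N(\omega x_\lambda,1)$ variables, independent of the rest. Hence $E_x(N_v)=\omega^rx^v$. By (A4),

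$$
\eta=\omega^{-r}M_\tau\Big\{\vartheta^{-r'}\eta^\circ+\sum_{|v|=r}c_v(1-\chi_v)N_v\Big\}
$$

satisfies $E_x(\eta)=F_\tau(x)$. Under the untilted law, $\mathrm{pr}(\chi_v\ne1)\le2r\exp\{-1/(32\vartheta^2)\}$. Choose $\vartheta^{-2}=32p(1+j^*)$. The last sum then has $L^p$ norm at most $C2^{j^*}e^{-j^*}\le C$, which proves (a).

For (b), take $\vartheta=1$. The variables $\zeta_u$ along a chain are independent standard normal given $S$, so $E(\chi_v\mid S)=c_0>0$ is a constant. Put $\eta=c_0^{-1}\omega^{-r}M_\tau\eta^\circ$.

Given $S$, subtrees with different first entries are independent, and the tilt factorizes over them. The subtree containing $v$ is tilted by $e^T$, where $T$ is conditionally centred with sub-Gaussian norm at most $C\sigma_v$. Here $\sigma_v$ is the sum of $|x_{\lambda(u)}|$ over that subtree. If $\sigma_v\le1$, then $E(e^T\mid S)\ge1$ gives

$$
|E_x(\chi_v\mid S)-c_0|\le E(|e^T-1|\mid S)\le C\sigma_v,
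$$

and the bound $C\sigma_v$ is trivial if $\sigma_v>1$. By (A4), $|E_x(\eta)-F_\tau(x)|\le CM_\tau\sum_{|v|=r}|x^v|\sigma_v$. The right side has at most $C2^{2j^*-j_*}$ terms, each a product of $r+1$ coordinates. Hölder's inequality completes the proof. $\square$

**Lemma A2.** *Let $p\ge2$. Consider countably many blocks $(V_i,\eta_i)$ whose amplitudes sum to at most $\omega_0$, with $\Sigma=\sum_i\|\eta_i\|_{2p}<\infty$. If $\omega_0$ is below a fixed constant, there exist $W$, $U$ and $\eta$ such that $X=U+Z$ has Property 3 and*

$$
\|A\|_{\kappa,p}\le C\omega_0,\qquad\|\eta\|_p\le2\Sigma,\qquad E(\eta\mid X)=\sum_iE_X(\eta_i),
$$

*with absolute convergence in $L^p$. The density of the law of $X$ with respect to that of $Z$ has second moment at most $2$.*

*Proof.* Let $W$ be the collection of blocks, and let $\Pi_0$ be the law that makes them independent. Put

$$
U=\sum_iRV_i,\qquad A(t)=\sum_i\int_0^tV_i,\qquad\eta=\sum_i\eta_i.
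$$

By (A3) and $\alpha\ge1/2$, $\|RV_i\|_{\mathbb H}^2\le C\sum2^{-|\lambda|}y_\lambda^2$. The weights have bounded sum, so $\|RV_i\|_{\mathbb H}$ has sub-Gaussian norm at most $C\omega_i$. Hence the series for $U$ converges, and $\int\exp(3\|U\|_{\mathbb H}^2/2)\,\mathrm d\Pi_0\le2$ for small $\omega_0$.

If $|c_\lambda|\le1$, the $k$th derivative of $\sum_{|\lambda|=j}c_\lambda\int_0^ta_\lambda$ is at most $C2^{j(k-\kappa)}$ in absolute value, for $0\le k\le\lceil\kappa\rceil$. This function therefore has $C^\kappa$ norm at most $C$. Taking $c_\lambda$ proportional to $E(\zeta y_\lambda)$ and summing gives $\|A\|_{\kappa,2p}\le C\omega_0$ under $\Pi_0$. The series for $A$ also converges almost surely in $L^1[0,1]$, so $\int h\,\mathrm dA=\langle U,h\rangle_{\mathbb H}$ for all $h\in\mathcal D$.

Now give $W$ the law $\mathrm d\Pi\propto\exp(\|U\|_{\mathbb H}^2/2)\,\mathrm d\Pi_0$. By the Cauchy–Schwarz inequality, $L^p(\Pi)$ norms are at most twice $L^{2p}(\Pi_0)$ norms. This gives the two norm bounds.

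Relative to the product of $\Pi_0$ and the law of $Z$, the density of $(W,X)$ is proportional to $\exp\hat U(x)$. This is $\exp\langle x,V_i\rangle$ times a factor free of block $i$. The conditional law of block $i$ given $X=x$ is thus its tilted law, which gives the formula for $E(\eta\mid X)$. Finally, by Jensen's inequality, the second moment of the density of $X$ is at most $\int\exp(\|U\|_{\mathbb H}^2)\,\mathrm d\Pi\le2$. $\square$

*Proof of Theorem 2.* By rescaling $\eta$ and adding a constant, we may assume that $|\beta_r|\le1$ and $\beta_0=0$. For each $r\le m$ and each type of length $r$, take the block of Lemma A1(a) with $\beta=\beta_r$, exponent $2p$ and amplitude $c\omega_0(1+j^*)^{-m-1}$.

There are at most $C(1+j)^{m-1}$ types with $j^*=j$, so the amplitudes sum to at most $\omega_0$ for small $c$. Since $M_\tau\le2^{(m\kappa-1)j^*}$ and $m\kappa<1$, we have $\Sigma<\infty$. Lemma A2 gives $E(\eta\mid X)=\sum_\tau F_\tau(X)$. The partial sum over $j^*\le J$ equals $\sum_r\int\beta_r(\sum_{j\le J}\Delta_jX)^r$, which converges to the right side of (4). $\square$

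### *Rates of convergence*

*Proof of Theorem 3.* Put $B_t=\int h_t\,\mathrm dA$. Taylor expansion and the conditions on $K$ give $\|B_t\|_{6m}\le C\delta^\kappa$. Since $\hat h_t(X)=\hat h_t(Z)+B_t$,

$$
\Psi_\delta=\sum_{k=0}^m\binom mkI_k,\qquad I_k=\frac1\delta\int b\{t,X(t)\}B_t^{m-k}\,\mathrm{He}_k\{\hat h_t(Z);\|h_t\|_{\mathbb H}^2\}\,\mathrm dt.
$$

As $h_t(t)=0$, the factor $b\{t,X(t)\}$ is constant in the direction $h_t$.

We first bound the bias. Gaussian integration by parts, conditionally on $W$, gives for $k\ge1$

$$
E(YI_k)=\frac1\delta\iint E\big[b\{t,X(t)\}B_t^{m-k}g_k\{s,X(s)\}\big]h_t(s)^k\,\mathrm ds\,\mathrm dt. \tag{A5}
$$

Also $\|I_0\|_6\le C\delta^{m\kappa-1}$, which bounds $E(YI_0)$. For $1\le k<m$, (A5) is $O(\delta^\kappa)$. If $\kappa\le1$, this is $O(\delta^{m\kappa-1})$ because $(m-1)\kappa\le1$.

If $\kappa>1$ and $b=b(t)$, then $m=2$, and for $k=1$ we may replace $g_1\{s,X(s)\}$ by $G(s)$. The vanishing moments of $K$ give $\|\int Gh_t\|_2\le C\delta^\kappa$, so this term is $O(\delta^{2\kappa-1})$.

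For $k=m$ and $b=b(t)$, (A5) equals

$$
\int E[g_m\{s,X(s)\}]\int K(u)^mb(s-\delta u)\,\mathrm du\,\mathrm ds.
$$

The combination in (5) replaces the inner integral by $b(s)+O(\delta^q)$, and $q\ge m\kappa-1$.

If $b$ depends on $x$, replacing $b\{t,X(t)\}$ by $b\{s,X(s)\}$ shows that the term $k=m$ is $\theta+O(\delta^\nu)$. For $\kappa>1$, this error also absorbs the terms of order $\delta^\kappa$. The bias bounds follow.

We next bound the moments of $\Psi$. Property 3 and Plancherel's theorem give

$$
\|h_t\|_{\mathbb H}^2\le C\delta^{-2\alpha},\qquad\Big\|\int v(t)h_t\,\mathrm dt\Big\|_{\mathbb H}^2\le C\delta^{1-2\alpha}\int v(t)^2\,\mathrm dt, \tag{A6}
$$

for $v$ supported on the time support of $b$. The second bound extends coordinatewise to Hilbert-valued $v$.

Given $W$, for $k\ge1$, $I_k$ is the $k$-fold Gaussian divergence of

$$
u_k=\delta^{-1}\int b\{t,X(t)\}B_t^{m-k}h_t^{\otimes k}\,\mathrm dt.
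$$

Meyer's inequality bounds the $L^6$ norm of this divergence by a constant times the sum of the $L^6$ norms of the Malliavin derivatives of $u_k$ of orders $0,\dots,k$ (Nourdin & Peccati, 2012, §2.5). The derivative of order $j$ is obtained by replacing $b$ with $(\partial^jb/\partial x^j)R(t,\cdot)^{\otimes j}$. By (A6), its squared norm is at most $C\delta^{-1-2k\alpha}\int B_t^{2(m-k)}\,\mathrm dt$, the integral being over the time support of $b$. Hence

$$
\|Y\Psi\|_3\le L\|\Psi\|_6\le Cs_\delta,\qquad s_\delta=\delta^{-m\alpha-1/2}.
$$

This completes (a), and (b) follows.

For (c), the bias is $o(n^{-1/2}s_\delta/\log n)$, and $Y\Psi/s_\delta$ has bounded third absolute moment. Let $\sigma$ be its standard deviation. If $\sigma\le(\log n)^{-2}$, Chebyshev's inequality shows that coverage tends to one. Otherwise the Berry–Esseen error is $O(n^{-1/2}\log^6n)$. The inequality of von Bahr & Esseen (1965) with exponent $3/2$ gives $\hat\sigma^2/s_\delta^2-\sigma^2=O_{\mathrm p}(n^{-1/3})$, so that $\hat\sigma/(s_\delta\sigma)\to1$ in probability. All these bounds are uniform over the class, and (c) follows. $\square$

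*Proof of Theorem 4.* Let $Q(x)=\int b(t)\,\mathrm{He}_m\{x(t);R(t,t)\}\,\mathrm dt$. We show that, for every large $J$, there is a confounder with $\|A\|_{\kappa,6m}\le L$ and

$$
\|\eta\|_6\le C2^{(m\kappa-1)J},\qquad\|Q(X)-E(\eta\mid X)\|_6\le C2^{-(m\alpha+1/2)J}. \tag{A7}
$$

*Step 1: truncation.* For a type of length $m$, let $Q_\tau(x)$ be the integral against $b$ of the Wick product of $\Delta_{j_1}x(t),\dots,\Delta_{j_m}x(t)$, formed under the law of $Z$. The sums of $Q_\tau$ over $j^*\le j$ converge pointwise to $Q$ as $j\to\infty$. Let $Q_J=\sum_{|\tau|\le mJ}Q_\tau$.

The isometry for Wick products, the $m$th tensor power of (A3) and Fatou's lemma give

$$
\begin{aligned}
\|(Q-Q_J)(Z)\|_2^2&\le C\sum_{|\tau|>mJ}2^{-(2\alpha+1)|\tau|}\sum_{|\lambda_i|=j_i}\Big(\int b\prod_i\psi_{\lambda_i}\Big)^2\\
&\le C\sum_{|\tau|>mJ}2^{-2\alpha|\tau|-j^*}\le C2^{-(2m\alpha+1)J}.
\end{aligned} \tag{A8}
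$$

For the last step, write $2\alpha|\tau|+j^*=(2\alpha+1/m)|\tau|+l/m$ with $l=mj^*-|\tau|$. At most $(l+1)^m$ types share given values of $|\tau|$ and $l$. All $L^p$ norms are equivalent on a fixed Gaussian chaos, so (A8) also holds for the $L^{12}$ norm.

*Step 2: imitation of $Q_J$.* Expanding the Wick products expresses $Q_J$ as $\sum_{|\tau|\le mJ}F_\tau$, with weight $b$, plus $O(J^m)$ terms of degree at most $m-2$. The weights of the latter terms are uniformly bounded, because (A3) bounds the variance of $\Delta_jZ(t)$. Constant factors in the weights, and terms of degree zero, are absorbed into $\eta$. All blocks below use exponent $12m$.

Terms of degree $1\le r\le m-2$ occur only if $m\ge3$. Then $\kappa\le1/(m-1)$, so they have $M_\tau\le1$. Use Lemma A1(a) for them, with amplitudes $c\omega_0J^{-m}$. Their contribution to $\Sigma$ is polynomial in $J$.

For the terms of degree $m$, put

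$$
d=(mJ-|\tau|)+(mj^*-|\tau|),\qquad\gamma=\min(\kappa-1/m,1/m)>0.
$$

Then $M_\tau\le2^{(m\kappa-1)J-\gamma d}$. Also $|j_i-J|\le2d$ for all $i$, so at most $(4d+1)^m$ types have a given $d$. Give these blocks amplitudes $c\omega_0(1+d)^{-m-2}$.

If $d>(m/\gamma)\log_2J$, use Lemma A1(a); its factor $(1+j^*)^{m/2}$ is then at most $C2^{\gamma d/2}$. Otherwise use Lemma A1(b). For small $c$, all the amplitudes sum to at most $\omega_0$, and $\Sigma\le C2^{(m\kappa-1)J}$.

For the types treated by part (b), all levels equal $J+O(\log J)$. Their total error, evaluated at $Z$, therefore has $L^{12}$ norm at most

$$
J^C2^{m\kappa J-(m+1)(\alpha+\kappa)J}=o\{2^{-(m\alpha+1/2)J}\},
$$

since $\alpha+\kappa>1/2$. Apply Lemma A2 with $p=6m$ and $\omega_0$ small. Its density bound converts $L^{12}$ bounds under $Z$ into $L^6$ bounds under $X$. Together with (A8), this proves (A7).

*Step 3: two hypotheses.* Let $\epsilon=c2^{-(m\kappa-1)J}$, with $c$ so small that $\|\epsilon\eta\|_6\le L/4$. In the first model, $g=0$ and $Y=\epsilon\eta(W)+LN/4$, where $N$ is an independent standard normal variable. Here $\theta=0$.

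In the second model, keep the law of $(W,X)$. Draw $Y'$ from the first model's conditional law of $Y$ given $X$, conditionally independently of $W$, and put

$$
Y=Y'+\epsilon\{Q(X)-E(\eta\mid X)\}.
$$

Then $E(Y\mid X,W)=\epsilon Q(X)$, so (1) holds with $\theta=\epsilon\,m!\int b^2$.

Both models belong to $\mathcal P(\kappa,L)$ for large $J$. Indeed, $\|Y\|_6\le3L/4+o(1)$, the moments of $X(t)$ are bounded, and $\epsilon\to0$. If $\kappa>1$, the second model has $G=2\epsilon bU$ with $U=R(A')$. The additional assumption then gives $\|G\|_{\kappa-1,2}\le C\epsilon\|A\|_{\kappa,2}\to0$.

Given $X$, the two laws of $Y$ are translates of one mixture of normal laws with common variance $L^2/16$. By convexity and (A7), the Kullback–Leibler divergence between the two samples is at most

$$
Cn\epsilon^22^{-(2m\alpha+1)J}\le Cn2^{-DJ}.
$$

Take the smallest $J$ with $2^{DJ}\ge n$. The divergence is then bounded, while the two values of $\theta$ differ by at least $cn^{-\rho}$. The two-point bound (Tsybakov, 2009, Theorem 2.2) completes the proof. $\square$
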